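\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\oX}{\overline{X}}
\newcommand{\orho}{\overline{\rho}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\sco}{\mathfrak{s}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title[Efficiency under convolutional observation]{Efficient estimation and local asymptotic normality for convolutionally observed diffusion processes}
\author{Claude}
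\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each coordinate of a multidimensional ergodic diffusion is averaged over a window of its own unknown length and sampled $n$ times with step $h_n$. Nakakita and Uchida showed that the windows and the diffusion and drift parameters can be estimated consistently. For elliptic models with nonlinear coefficients, we construct a jointly asymptotically normal estimator with rates $\sqrt n$, $\sqrt n$ and $\sqrt{nh_n}$. We prove local asymptotic normality of the exact likelihood and show that the estimator is efficient. Under a mixing condition, the step need only satisfy $h_n\to0$ and $nh_n\to\infty$. Windows spanning exactly two, three or more steps are exceptional: they are separated from their neighbours at the sharp rate $1/n$, and the other parameters can then be estimated as accurately as if these windows were known.
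\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be the $\R^d$-valued solution of
\[
\dd X_t=b(X_t,\beta)\,\dd t+a(X_t,\alpha)\,\dd w_t,\qquad X_{-\lambda}=x_{-\lambda}.
\]
Here $\lambda>0$, $w$ is an $r$-dimensional Wiener process, and $x_{-\lambda}$ is independent of $w$, with a law free of the parameters. The parameter $\theta=(\alpha,\beta)$ ranges over a product $\Theta=\Theta_1\times\Theta_2$ of compact convex subsets of Euclidean spaces.

In the convolutional observation scheme of \citet{NU}, the data are
\[
\oX_k^{(i)}=\int_0^1X^{(i)}_{(k-\rho^{(i)}u)h_n}\,\dd u,\qquad k=0,\dots,n,\quad i=1,\dots,d,
\]
where $h_n\to0$, $nh_n\to\infty$ and $\orho h_n\le\lambda$. We call the components of the smoothing parameter $\rho\in[0,\orho]^d$ \emph{windows}. Each may be known or unknown. True values carry a star.

Limit distributions are available for particular known windows. The case $\rho=0$ is direct sampling. There, \citet{Kessler} gave efficient estimators for scalar diffusions when $nh_n^k\to0$ for some $k$, and \citet{Gobet} proved local asymptotic normality (LAN). The case $\rho=(1,\dots,1)$ is integrated observation, for which \citet{Gloter} obtained asymptotically normal estimators when $d=1$ and $nh_n^2\to0$. On a fixed time interval, local asymptotic mixed normality for $\alpha$ is due to \citet{GG} for scalar local means with a known weight, and to \citet{FO} for multidimensional integrated diffusions. For general and unknown $\rho$, the main theorem of \citet{NU} is the consistency of a moment estimator of $\rho$ and of least square estimators of $\alpha$ and $\beta$. We know of no published rate, limit law or lower bound for estimation in that model.

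We strengthen their theorem in three steps.
\begin{enumerate}
\item Under their assumptions, their estimators converge at explicit rates (Theorem \ref{thm:rate}).
\item For elliptic models, a new estimator of $(\rho,\alpha,\beta)$ is jointly asymptotically normal, the experiment is LAN, and the estimator attains the resulting bound (Theorems \ref{thm:main} and \ref{thm:lan}). With polynomial mixing, $h_n$ may tend to zero arbitrarily slowly.
\item An unknown window in $(0,\orho)$ must avoid the values $2,3,\dots$ for this LAN property, and the restriction is necessary: at these values the separation rate is $1/n$ instead of $1/\sqrt n$ (Theorem \ref{thm:integer}). A rounding step gives a limit law at every $\rho_\star\in[0,\orho]^d$ (Corollary \ref{cor:all}).
\end{enumerate}

Several tools are borrowed. Our estimator matches a Gaussian quasi-score with its exact expectation, which is the principle of indirect inference \citep{GMR,GT}, and it uses Le Cam's discretisation of an initial estimator. Enlarging the data to a Markov chain of blocks and representing their scores by Malliavin calculus follows \citet{Gobet} and \citet{GG}. Working with square roots of densities follows \citet{Jeg} and \citet{FO}. Both \citet{GG} and \citet[Assumption (B3)]{FO} identify the score from the fact that the parameter derivative of the approximating Gaussian block is a linear function of that block. This is false for the derivative in a window, and we use a second integration by parts instead (Lemma \ref{lem:score}). We also have to split overlapping windows between blocks in a way that does not reveal their length.

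Section 2 fixes notation and assumptions. Section 3 treats the initial estimators and the integer windows, and Section 4 states the main results. Section 5 evaluates the bound in examples, and Section 6 sums up. The proofs are in the appendices.

\section{Notations and assumptions}

\subsection{Notations}
We write $h=h_n$, $T=nh$, $A=aa^T$ and $Y_k=h^{-1/2}(\oX_k-\oX_{k-1})$. An omitted parameter takes its true value. We fix an integer $p\ge\orho+1$ and put
\[
r_n=n^{-1/2}+h,\qquad \delta_n=h^{-1/2}r_n=T^{-1/2}+h^{1/2},
\]
so that $r_n\le\delta_n^2\to0$. Let $\cI\subset\{1,\dots,d\}$ index the unknown windows, and set
\[
\gamma=\bigl((\rho^{(i)})_{i\in\cI},\alpha\bigr),\qquad \xi=(\gamma,\beta),\qquad M_n\xi=(\gamma,\sqrt h\,\beta).
\]
The law of the data is $P_{\xi,n}$.

With $\upsilon,\upsilon'$ independent and uniform on $[0,1]$, define
\begin{gather*}
\phi_\varrho(s)=P(s-1<\varrho\upsilon\le s),\\
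c_\ell(\varrho,\varrho')=\int\phi_\varrho(s+\ell)\phi_{\varrho'}(s)\,\dd s=\E\bigl(1-|\ell-\varrho\upsilon+\varrho'\upsilon'|\bigr)_+ .
\end{gather*}
Then $\phi_\varrho$ is a probability density on $[0,1+\varrho]$, and for any real sequence $(v_k)$,
\begin{equation}\label{eq:kernel}
Y_k^{(i)}=h^{-1/2}\int\phi_{\rho^{(i)}}(k-t/h)\,\dd X_t^{(i)},\qquad
\sum_{k\in\mathbf Z}v_k\phi_\varrho(k-s)=\E\,v_{\lceil s+\varrho\upsilon\rceil}.
\end{equation}
The functions $c_\ell$ are Lipschitz, vanish for $|\ell|\ge p$, and sum to one. The function $c_0$ is $f_{\mathbb G}$ of \citet{NU}.

If the diffusion coefficient is frozen at $x$ and the drift is removed, $(Y_k)$ has autocovariances and spectral density
\[
C_\ell^{(i,j)}(x,\gamma)=A^{(i,j)}(x,\alpha)\,c_\ell(\rho^{(i)},\rho^{(j)}),\qquad
F(x,\omega,\gamma)=\sum_\ell C_\ell(x,\gamma)e^{-\mathrm i\ell\omega}.
\]
We set $\Gamma(x,\xi)=\diag(\Gamma_1,\Gamma_2)(x,\xi)$, where
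\[
\Gamma_1^{(k,l)}=\frac1{4\pi}\int_{-\pi}^{\pi}\tr\bigl(F^{-1}\partial_{\gamma^{(k)}}F\,F^{-1}\partial_{\gamma^{(l)}}F\bigr)\,\dd\omega,\qquad
\Gamma_2=(\partial_\beta b)^TA^{-1}\partial_\beta b .
\]
Thus $\Gamma_1$ is the information of \citet{Whittle} for the frozen model.

\subsection{Assumptions}
The first three conditions are those of \citet{NU}.
\begin{itemize}
\item[{[A1]}] (i) $a$ and $b$ are Lipschitz in $x$, uniformly in $\theta$. (ii) $\sup_t\E|X_t|^q<\infty$ for every $q$. (iii) There is a unique invariant law $\nu_0$, and $t^{-1}\int_0^tf(X_s)\,\dd s\to^P\nu_0(f)$ as $t\to\infty$ for every $f$ of polynomial growth.
\item[{[A2]}] For $i\le2$ and $j\le2$, the derivatives $\partial_x^j\partial_\alpha^ia$ and $\partial_x^j\partial_\beta^ib$ are continuous and of polynomial growth in $x$, uniformly in $\theta$.
\item[{[A3]}] For some $\chi>0$ and all $\theta\in\Theta$,
\begin{gather*}
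\sum_{i,j}c_0(\rho_\star^{(i)},\rho_\star^{(j)})^2\,\nu_0\bigl(|A^{(i,j)}(\cdot,\alpha)-A^{(i,j)}|^2\bigr)\ge\chi|\alpha-\alpha_\star|^2,\\
\nu_0\bigl(|b(\cdot,\beta)-b|^2\bigr)\ge\chi|\beta-\beta_\star|^2 .
\end{gather*}
\end{itemize}
For likelihood theory we add ellipticity and smoothness.
\begin{itemize}
\item[{[A4]}] $A(x,\alpha)\ge cI_d$ for some $c>0$ and all $x,\alpha$; [A2] holds for $j\le4$; and $\theta_\star$ is interior to $\Theta$.
\end{itemize}
The next condition, on the transition semigroup $P_t^\theta$, allows a slowly decreasing step.
\begin{itemize}
\item[{[A5]}] Each $P^\theta_t$ has an invariant law $\nu_\theta$. For every $q$ there is $C$ such that, for all $\theta,t,x$ and all measurable $f$ with $|f|\le(1+|\cdot|)^q$,
\[
\nu_\theta(|f|)\le C,\qquad |P_t^\theta f(x)-\nu_\theta(f)|\le C(1+t)^{-2}(1+|x|)^C .
\]
\end{itemize}
Given [A1](i) and [A4], it holds for instance if $a$ is bounded and $\sup_\beta x^Tb(x,\beta)\to-\infty$ as $|x|\to\infty$; see \citet{PV}. Finally, let $\mathcal E$ consist of $0$, $\orho$ and the integers in $[2,\orho]$.
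\begin{itemize}
\item[{[A6]}] $\rho_\star^{(i)}\notin\mathcal E$ for every $i\in\cI$.
\end{itemize}
Known windows are not restricted, and Corollary \ref{cor:all} removes [A6]. We write
\[
\Gamma=\int\Gamma(x,\xi_\star)\,\nu_0(\dd x).
\]

\section{Initial estimation and test of the smoothing parameter}

\subsection{Rates of the initial estimators}
We recall the estimators of \citet{NU}. Their Section 3.1 shows that $R(\varrho)=c_0(\varrho,\varrho)/(c_0+c_1)(\varrho,\varrho)$ equals
\begin{equation}\label{eq:R}
\frac{6-2\varrho}{6-\varrho}\ \text{ on }[0,1],\qquad
\frac{6\varrho-2}{6\varrho^2-\varrho^3}\ \text{ on }[1,2],\qquad
\frac{3\varrho-1}{6\varrho-4}\ \text{ on }[2,\infty).
\end{equation}
For $i\in\cI$, the estimator $\tilde\rho^{(i)}_n$ is the point of $[0,\orho]$ at which $R$ is closest to
\[
R_n^{(i)}=\sum_{k=1}^n\bigl(Y_k^{(i)}\bigr)^2\Big/\sum_{1\le k\le n/2}\bigl(Y_{2k-1}^{(i)}+Y_{2k}^{(i)}\bigr)^2 .
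\]
For $i\notin\cI$ it is the known value. With $\ell_n=\lfloor\max_i\tilde\rho_n^{(i)}\rfloor+2$, the estimators $\tilde\alpha_n$ and $\tilde\beta_n$ minimise, respectively,
\[
\sum_{k=1}^n\sum_{i,j}\Bigl(Y_k^{(i)}Y_k^{(j)}-c_0(\tilde\rho_n^{(i)},\tilde\rho_n^{(j)})A^{(i,j)}(\oX_{k-1},\alpha)\Bigr)^2,\qquad
\sum_{k=\ell_n}^n\bigl|Y_k-\sqrt h\,b(\oX_{k-\ell_n},\beta)\bigr|^2 .
\]
Let $\tilde\xi_n$ be the resulting estimator of $\xi$.

\begin{theorem}\label{thm:rate}
Assume {\rm[A1]--[A3]} and $\nu_0(A^{(i,i)})>0$ for $i\in\cI$. For every $\rho_\star\in[0,\orho]^d$,
\[
\tilde\rho_n-\rho_\star=O_P(r_n),\qquad \tilde\alpha_n-\alpha_\star=O_P(r_n),\qquad \tilde\beta_n-\beta_\star=O_P(\delta_n).
\]
\end{theorem}

The positivity condition is implicit in \citet{NU}, where one divides by $\nu_0(A^{(i,i)})$ to find the limit of $R_n^{(i)}$.

\subsection{Test for an integer window}
Fix a coordinate $i$ and suppose that $\rho_\star^{(i)}=m$ is an integer, $m\ge2$. Let $P_n^\varepsilon$ be the law of the data when this window is changed to $m+\varepsilon\le\orho$ and all other parameters keep their true values. Put
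\[
\mathcal T_n=\sqrt n\sum_{k=1}^n\cos(2\pi k/m)\sin(\pi k/n)\,Y_k^{(i)} .
\]

\begin{theorem}\label{thm:integer}
Assume {\rm[A1], [A4]} and {\rm[A5]}, and let $\varepsilon_n\to0$.
\begin{itemize}
\item[(i)] If $n\varepsilon_n\to0$, the total variation distance between $P_n^{\varepsilon_n}$ and $P_n^0$ tends to $0$.
\item[(ii)] $\mathcal T_n$ is bounded in probability under $P_n^0$. If $n|\varepsilon_n|\to\infty$, then $|\mathcal T_n|\to\infty$ in $P_n^{\varepsilon_n}$-probability, so the distance tends to $1$.
\end{itemize}
\end{theorem}

The reason is that $F^{(i,i)}$ vanishes at $\omega=2\pi/m$. The rate $n$ is familiar from unit roots of stationary moving averages \citep{DD,DS}.

\section{Efficient estimation of the smoothing, diffusion and drift parameters}

Choose integers $L=L_n\ge3p$ with
\begin{equation}\label{eq:L}
L_n\to\infty,\qquad L_n^k\delta_n\to0\quad\text{for every }k,
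\end{equation}
for example $L_n=3p+\lceil|\log\delta_n|\rceil$. Let $N=\lfloor n/L\rfloor$ and $S(x,\gamma)=(C_{k-l}(x,\gamma))_{2p<k,l\le L}$. For $y=(y_k)_{2p<k\le L}$, define the quasi-score $\psi(x,y;\xi)=(\psi^\gamma,\psi^\beta)$ by
\[
\psi^{\gamma,(l)}=\tfrac12\tr\bigl\{S^{-1}(\partial_{\gamma^{(l)}}S)S^{-1}(yy^T-S)\bigr\},\qquad
\psi^\beta=(\partial_\beta b)^TA^{-1}\sum_{2p<k\le L}(y_k-\sqrt h\,b),
\]
with all coefficients evaluated at $(x,\xi)$. Set
\[
\psi_j(\xi)=\psi\bigl(\oX_{jL+p},(Y_{jL+k})_{2p<k\le L};\xi\bigr),\qquad
\Psi_n(\xi)=\frac1{NL}\sum_{j=0}^{N-1}\psi_j(\xi).
\]
Let $\xi_n'$ be a point nearest to $\tilde\xi_n$ in the lattice $r_nM_n^{-1}\mathbf Z^{\dim\xi}$.

Under [A5], let $\mu_n(\xi;\xi')$ be the expectation of $\psi_0(\xi')/L$ when the data are generated with parameter $\xi$ and $X_{-\lambda}\sim\nu_\theta$. Our estimator $\hat\xi_n$ is any measurable minimiser, up to an error $1/n$, of
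\[
\xi\mapsto|\Psi_n(\xi_n')-\mu_n(\xi;\xi_n')|\qquad\text{subject to }|M_n(\xi-\xi_n')|\le Lr_n .
\]
When $nh^2\to0$ one can use instead the explicit estimator
\[
\check\xi_n=\xi_n'+M_n^{-1}\hat\Gamma_n^{-1}\Psi_n(\xi_n'),\qquad \hat\Gamma_n=\frac1n\sum_{k=1}^n\Gamma(\oX_k,\xi_n').
\]
These quantities are well defined with probability tending to one. Otherwise we take $\tilde\xi_n$.

\begin{theorem}\label{thm:main}
Assume {\rm[A1]--[A4]} and {\rm[A6]}. Then $\Gamma$ is positive definite and $\hat\Gamma_n\to^P\Gamma$.
\begin{itemize}
\item[(i)] Under {\rm[A5]}, for every step with $h_n\to0$ and $nh_n\to\infty$,
\[
\bigl(\sqrt n(\hat\gamma_n-\gamma_\star),\ \sqrt{nh_n}(\hat\beta_n-\beta_\star)\bigr)\to^{\mathcal L}N(0,\Gamma^{-1}).
\]
\item[(ii)] Suppose that $nh_n^2\to0$, and choose $L_n$ so that also $L_n^knh_n^2\to0$ for every $k$. Then the same convergence holds for $\check\xi_n$, without {\rm[A5]}.
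\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lan}
In case {\rm(i)} of Theorem \ref{thm:main} put $\Delta_n=\sqrt n\,\Gamma M_n(\hat\xi_n-\xi_\star)$, and in case {\rm(ii)} use $\check\xi_n$ in its place. For every $u$, under $P_{\xi_\star,n}$,
\[
\log\frac{\dd P_{\xi_\star+n^{-1/2}M_n^{-1}u,\,n}}{\dd P_{\xi_\star,n}}=u^T\Delta_n-\frac12u^T\Gamma u+o_P(1),\qquad \Delta_n\to^{\mathcal L}N(0,\Gamma).
\]
\end{theorem}

By Le Cam's third lemma our estimators are therefore regular. By the convolution theorem \citep{Hajek}, the limit law of any regular estimator is $N(0,\Gamma^{-1})$ convolved with another law. In this sense they are asymptotically efficient.

LAN implies contiguity, so Theorem \ref{thm:integer}(ii) rules it out at these rates when an unknown window is an integer $m\ge2$. Hence, under [A1]--[A5] and with all unknown windows in $(0,\orho)$, LAN at the rates $(\sqrt n,\sqrt{nh_n})$ holds \emph{if and only if} [A6] does.

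Now suppose that nothing is known about $\rho$. Compute $\tilde\rho_n$. Treat every window with $\operatorname{dist}(\tilde\rho_n^{(i)},\mathcal E)\le\sqrt{r_n}$ as known and equal to the nearest point of $\mathcal E$, and apply the construction above to the remaining parameters.

\begin{corollary}\label{cor:all}
Assume {\rm[A1]--[A4]}, let $\rho_\star\in[0,\orho]^d$ be arbitrary, and put $\cI_\star=\{i:\rho_\star^{(i)}\notin\mathcal E\}$. With probability tending to one, this procedure recovers $\cI_\star$ and all windows outside $\cI_\star$ exactly. For the remaining parameters, {\rm(i)} and {\rm(ii)} of Theorem \ref{thm:main} hold with the matrix $\Gamma$ belonging to $\cI=\cI_\star$.
\end{corollary}

\begin{remark}
The corollary reaches the bound of the submodel in which the exceptional windows are known. As always with rounding of Hodges' type, it is a statement for fixed $\rho_\star$. We claim no uniformity as $\rho_\star$ approaches $\mathcal E$.
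\end{remark}

\section{Examples}

\subsection{Equal known windows}
If all windows are known and equal, $F$ is $A(x,\alpha)$ times a scalar function of $\omega$. Then $\Gamma_1^{(k,l)}=\frac12\tr(A^{-1}\partial_{\alpha^{(k)}}A\,A^{-1}\partial_{\alpha^{(l)}}A)$, and $\Gamma$ is the information for direct sampling, however much the windows overlap. The drift block $\Gamma_2$ is that of direct sampling for all windows, known or unknown.

\subsection{One unknown window}
Let $d=1$, $a(x,\alpha)=\alpha a_0(x)$ and $0<\rho_\star\le1<\orho$. Then $F=\alpha^2a_0^2f$ with $f=1-\rho/3+(\rho/3)\cos\omega$. For $\omega$ uniform on $[-\pi,\pi]$, the information for $\rho$ with $\alpha$ unknown is
\[
\frac12\operatorname{Var}(\partial_\rho\log f)=\frac{\operatorname{Var}(1/f)}{2\rho_\star^2}=\frac1{9s^3(1+s)^2},\qquad s=\sqrt{1-2\rho_\star/3},
\]
since $\E f^{-1}=1/s$ and $\E f^{-2}=(1+s^2)/(2s^3)$. At $n=10^5$ the asymptotic standard deviation of $\hat\rho_n$ is $0.0127$ for $\rho_\star=0.5$ and $0.0066$ for $\rho_\star=1$. The simulated root mean square errors of $\tilde\rho_n$ in \citet[Table 1]{NU} are $0.0180$ and $0.0110$.

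\section{Summary}

We have replaced consistency by joint asymptotic normality with the optimal covariance, for nonlinear multidimensional elliptic diffusions with unequal and unknown windows. Under mixing, no relation between $n$ and $h_n$ is needed beyond $h_n\to0$ and $nh_n\to\infty$. We have also found the interior windows at which the regular theory fails, and the separation rate there. The limit experiments at an unknown integer or zero window, and efficiency for degenerate diffusion matrices, are not treated here.

\section*{Appendix A. Proofs of the lemmas and theorems}

Constants $c,C>0$ do not depend on $n$, $L$, $x$, $\epsilon$ or the parameter, and $n$ is taken large. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $\mathcal F_t=\sigma(x_{-\lambda},w_s:s\le t)$. The notation $V=\cO(\eta)$ means that for every $q$ there is $C$ with
\[
\|V\|_q\le CL^C(1+|x|)^C\eta .
\]
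We write $\cO_k(\eta)$ if this holds in the Malliavin--Sobolev norms of $\mathbb D^{k,q}$. All vectors have dimension at most $CL$, so the choice of finite-dimensional norm does not matter in these bounds.

\subsection*{Nonasymptotic results}
Let $L\ge1$ and $\epsilon>0$ satisfy $\epsilon^2L\le\lambda\vee1$. For a Wiener process $W$, let $Z=Z^\theta$ solve
\begin{equation}\label{eq:Z}
\dd Z_s=\epsilon\,b(x+\epsilon Z_s,\beta)\,\dd s+a(x+\epsilon Z_s,\alpha)\,\dd W_s,\qquad Z_0=0,\quad 0\le s\le L .
\end{equation}
Then $(x+\epsilon Z_s)_s$ has the law of $(X_{\epsilon^2s})_s$ started at $x$. Put $Z^0=a(x,\alpha)W$.

\begin{lemma}\label{lem:exp}
Assume {\rm[A1](i)} and {\rm[A2]}. Let $\Lambda_0,\Lambda_1,\Lambda_2$ be linear maps of norm at most $CL^C$ from $C([0,L];\R^d)$ to $\R^d$, $\R$ and $\R$. Let $f\in C^2$ satisfy $|\partial^jf(y)|\le CL^C(1+|y|)^C$ for $j\le2$. Then
\begin{align*}
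\E f(x+\epsilon\Lambda_0Z)&=f(x)+\cO(\epsilon^2),\\
\E[f(x+\epsilon\Lambda_0Z)\,\Lambda_1Z\,\Lambda_2Z]&=f(x)\,\E[\Lambda_1Z^0\,\Lambda_2Z^0]+\cO(\epsilon^2).
\end{align*}
If $\Lambda_0Z^0$ and $\Lambda_1Z^0$ are uncorrelated, then also
\[
\E[f(x+\epsilon\Lambda_0Z)\,\Lambda_1Z]=\epsilon f(x)\,\Lambda_1\bigl(s\mapsto s\,b(x,\beta)\bigr)+\cO(\epsilon^2).
\]
\end{lemma}

\begin{proof}
Taylor's formula and the Burkholder--Davis--Gundy (BDG) inequality give $Z=Z^0+\epsilon Z^1+\cO(\epsilon^2)$ in the supremum norm, where
\[
Z^1_s=s\,b(x,\beta)+\int_0^s\partial_xa(x,\alpha)[Z^0_u]\,\dd W_u .
\]
Also $f(x+\epsilon\Lambda_0Z)=f(x)+\epsilon\,\partial f(x)\Lambda_0Z^0+\cO(\epsilon^2)$. Multiply these expansions. Under $W\mapsto-W$, the process $Z^0$ is odd and $Z^1$ is even, so the terms of order $\epsilon$ in the first two claims have mean zero. The third claim follows from $\E Z^1_s=s\,b(x,\beta)$.
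\end{proof}

The next lemma varies the equation and the observation kernel together. A dot denotes $\partial_t$.

\begin{lemma}\label{lem:score}
Assume {\rm[A1](i)} and {\rm[A4]}. Let $(\theta_t)_{0\le t\le1}$ be a line segment in $\Theta$, $d'\le CL$, $z\in\R^{d'}$ and $\eta>0$. Let $g_t:[0,L]\to\R^{d'\times d}$ be deterministic, with supremum and total variation at most $CL^C$, and let $t\mapsto g_t$ be $C^1$ in $L^2[0,L]$. Suppose that
\[
\int_0^Lg_tg_t^T\,\dd s\ge cI_{d'},\qquad \|\dot g_t\|_{L^2}+|\dot\alpha|+\epsilon|\dot\beta|+|z|\le CL^C\eta .
\]
Then $U_t=\int_0^Lg_t\,\dd Z^{\theta_t}+tz$ has a density $\pp_t$, and there are functions $\sco_t$ with $\sco_t(U_t)=\cO(\eta)$ such that
\begin{equation}\label{eq:ac}
\pp_t-\pp_0=\int_0^t\sco_u\pp_u\,\dd u,\qquad \sqrt{\pp_t}-\sqrt{\pp_0}=\frac12\int_0^t\sco_u\sqrt{\pp_u}\,\dd u .
\end{equation}
Put $\Sigma_t=\int_0^Lg_tA(x,\alpha_t)g_t^T\,\dd s$ and $B^0_t=z+\epsilon\bigl(\int_0^Lg_t\,\dd s\bigr)\partial_\beta b(x,\beta_t)\dot\beta$. If $z=0$, then
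\begin{equation}\label{eq:score}
\sco_t(U_t)=\tfrac12\tr\bigl\{\Sigma_t^{-1}\dot\Sigma_t\Sigma_t^{-1}(U_tU_t^T-\Sigma_t)\bigr\}+(B_t^0)^T\Sigma_t^{-1}U_t+\cO(\epsilon\eta).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: moment bounds.} Let $J$ be the Jacobian of the flow of \eqref{eq:Z}. The processes $J$, $J^{-1}$, $\dot Z$ and the Malliavin derivatives of $Z$ and $\dot Z$ solve linear equations \citep[Sections 2.2--2.3]{Nualart}. The homogeneous parts have diffusion coefficients bounded by $C\epsilon$ and drift coefficients bounded by $C\epsilon^2$. The other terms grow polynomially in $x$, $Z$ and the derivatives of lower order. As $\epsilon^2L$ is bounded, the BDG and Gronwall inequalities and Kolmogorov's criterion give
\[
Z_s=\cO_3(1),\qquad \dot Z_s=\cO_2(\eta),\qquad H:=1+\sup|J|+\sup|J^{-1}|+[J^{-1}]_{1/3}=\cO(1),
\]
uniformly in $s$ and $t$. Here $[\,\cdot\,]_{1/3}$ is the H\"older constant of order $1/3$.

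Write $a_s,b_s$ for the coefficients at $(x+\epsilon Z_s,\theta_t)$. Then $\dot U_t=\int\kappa_s\,\dd W_s+B$, where $\kappa_s=\partial_t(g_t(s)a_s)$ and $B=z+\epsilon\int\partial_t(g_t(s)b_s)\,\dd s$. Put $U^0=\int g_ta(x,\alpha_t)\,\dd W$ and $\kappa^0=\partial_t(g_ta(x,\alpha_t))$. Since $Z$ enters the coefficients only through $\epsilon Z$,
\begin{equation}\label{eq:freeze}
U_t=U^0+tz+\cO_3(\epsilon),\qquad \kappa=\kappa^0+\cO_2(\epsilon\eta),\qquad B=B_t^0+\cO_2(\epsilon\eta),
\end{equation}
where $\kappa$ is regarded as an $L^2[0,L]$-valued variable.

\emph{Step 2: the Malliavin matrix $\sigma$ of $U_t$.} For $|v|=1$, write $v^Tg_t(s)=\pi([s,L])$ almost everywhere, with a row-vector-valued measure $\pi$ of total variation at most $CL^C$. Then $v^T(U_t-tz)=\int\pi(\dd u)Z_u$, and therefore
\[
v^T\DD_sU_t=G(s)J_s^{-1}a_s,\qquad G(s)=\int_{[s,L]}\pi(\dd u)J_u .
\]
Ellipticity gives $v^T\sigma v\ge cH^{-2}\|G\|_{L^2}^2$.

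For $0<\vartheta\le1$ let $Q_u=\vartheta^{-1}\int_u^{u+\vartheta}J^{-1}_{s\wedge L}\,\dd s$. Then $|Q|\le H$, $|Q-J^{-1}|\le H\vartheta^{1/3}$ and $|Q'|\le H\vartheta^{-2/3}$. By Fubini's theorem,
\[
v^Tg_t(s)=G(s)Q_s+\int_s^LG(u)Q_u'\,\dd u+\int_{[s,L]}\pi(\dd u)J_u(J_u^{-1}-Q_u).
\]
Taking norms in $L^2[0,L]$ yields
\[
\sqrt c\le(1+L)H\vartheta^{-2/3}\|G\|_{L^2}+CL^CH^2\vartheta^{1/3}.
\]
Choose $\vartheta$ so that the last term is $\sqrt c/2$. We get $v^T\sigma v\ge(CLH)^{-C}$ simultaneously for all $v$, whence $\sigma^{-1}=\cO(1)$. Now $\DD\sigma^{-1}=-\sigma^{-1}(\DD\sigma)\sigma^{-1}$ and $\sigma^{-1}-\Sigma_t^{-1}=\sigma^{-1}(\Sigma_t-\sigma)\Sigma_t^{-1}$. Together with \eqref{eq:freeze} these give
\begin{equation}\label{eq:inv}
\sigma^{-1}=\Sigma_t^{-1}+\cO_2(\epsilon).
\end{equation}

\emph{Step 3: two integrations by parts.} Let $\DD^*$ be the divergence operator and
\[
\mathcal H_k(V)=\sum_l\DD^*\bigl(V(\sigma^{-1})^{(k,l)}\DD U_t^{(l)}\bigr).
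\]
For $f\in C_c^\infty$ we have $\E[\partial_kf(U_t)V]=\E[f(U_t)\mathcal H_k(V)]$, and in particular $U_t$ has a density \citep[Section 2.1]{Nualart}. We first apply duality to the It\^o integral in $\dot U_t$. With $V^{kl}=\langle\kappa^{(k)},\DD U_t^{(l)}\rangle_{L^2}$, this gives
\begin{gather*}
\partial_t\E f(U_t)=\sum_{k,l}\E[\partial_k\partial_lf(U_t)V^{kl}]+\sum_k\E[\partial_kf(U_t)B^{(k)}]=\E[f(U_t)\mathcal W_t],\\
\mathcal W_t=\sum_{k,l}\mathcal H_k(\mathcal H_l(V^{kl}))+\sum_k\mathcal H_k(B^{(k)}).
\end{gather*}
By \eqref{eq:freeze}, $V^{kl}=V_0^{kl}+\cO_2(\epsilon\eta)$, where $V_0^{kl}=\langle\kappa^{0,(k)},\DD U^{0,(l)}\rangle_{L^2}$ is deterministic and $V_0+V_0^T=\dot\Sigma_t$.

The operator $\DD^*$ is bounded from $\mathbb D^{k+1,q}$ to $\mathbb D^{k,q}$, with a norm independent of $L$ \citep[Proposition 1.5.7]{Nualart}. So, by \eqref{eq:freeze} and \eqref{eq:inv}, we may replace $(V^{kl},B,\sigma^{-1},\DD U_t)$ in $\mathcal W_t$ by $(V_0^{kl},B_t^0,\Sigma_t^{-1},\DD U^0)$ at a cost $\cO(\epsilon\eta)$. After this replacement,
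\[
\mathcal H_k(1)=(\Sigma_t^{-1}U^0)^{(k)},\qquad \mathcal H_k(\mathcal H_l(1))=(\Sigma_t^{-1}U^0)^{(k)}(\Sigma_t^{-1}U^0)^{(l)}-(\Sigma_t^{-1})^{(k,l)} .
\]
Hence $\mathcal W_t$ is the polynomial in \eqref{eq:score}, evaluated at $U_t-tz$, plus $\cO(\epsilon\eta)$. The function $\sco_t(y)=\E[\mathcal W_t\mid U_t=y]$, chosen jointly measurable, satisfies both asserted bounds.

\emph{Step 4.} Integrating in $t$ gives the first identity of \eqref{eq:ac}. We may therefore take $t\mapsto\pp_t(y)$ absolutely continuous for almost every $y$. Apply the chain rule to $\sqrt{\pp_t+\vartheta}$ and let $\vartheta\downarrow0$. The integrand is dominated by $|\sco_u|\sqrt{\pp_u}\in L^2(\dd u\,\dd y)$, so the second identity follows.
\end{proof}

\begin{corollary}\label{cor:lip}
Assume {\rm[A1](i)} and {\rm[A4]}. For $0<t\le\lambda\vee1$, the Hellinger distance between $P_t^\theta(x,\cdot)$ and $P_t^{\theta'}(x,\cdot)$ is at most $C(1+|x|)^C|\theta-\theta'|$. Under {\rm[A5]}, also $|\nu_\theta(f)-\nu_{\theta'}(f)|\le C_q|\theta-\theta'|$ whenever $|f|\le(1+|\cdot|)^q$.
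\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:score} with $L=1$, $\epsilon^2=t$, $g=I_d$ and $z=0$. The second identity of \eqref{eq:ac} gives the first claim. The first identity gives $|(P_1^\theta-P_1^{\theta'})f(x)|\le C(1+|x|)^C|\theta-\theta'|$, with $C$ depending on $q$ only. Insert this bound and [A5] in the telescoping series
\[
\nu_\theta(f)-\nu_{\theta'}(f)=\sum_{k\ge0}\nu_\theta\bigl((P_1^\theta-P_1^{\theta'})(P_k^{\theta'}f-\nu_{\theta'}(f))\bigr).\qedhere
\]
\end{proof}

\subsection*{Laws of large numbers}
Let $f$ and $\partial f$ have polynomial growth. By [A1] and the bound $\|X_t-X_s\|_q\le C|t-s|^{1/2}$, the average of $f(X)$ over a regular grid of $[0,T]$ with mesh tending to zero converges in probability to $\nu_0(f)$. So does $n^{-1}\sum_kf(\oX_k)$. We use this without further comment. Under [A5] there is a rate.

\begin{lemma}\label{lem:mix}
Assume {\rm[A1]} and {\rm[A5]}, and let $q\ge2$ and $I_l=[l-\lambda,l+1-\lambda)$. If $|f|\le(1+|\cdot|)^{q'}$ and $\pi$ is a finite signed measure with bounded support in $[-\lambda,\infty)$, then
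\begin{equation}\label{eq:mix}
\Bigl\|\int(f(X_t)-\nu_0(f))\,\pi(\dd t)\Bigr\|_q\le C_{q,q'}\Bigl(\sum_{l\ge0}|\pi|(I_l)^2\Bigr)^{1/2}.
\end{equation}
If $f\in C^2$ has derivatives of polynomial growth and $g$ is deterministic, bounded and of bounded support in $[-\lambda,\infty)$, then
\begin{equation}\label{eq:iso}
\Bigl\|\int g(t)\,\dd f(X_t)\Bigr\|_q\le C_{q,f}\|g\|_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
We use Gordin's martingale decomposition. Let $V_l$ be the part of the integral in \eqref{eq:mix} over $I_l$, and let $\mathcal G_l=\mathcal F_{l-\lambda}$. By [A1](ii) and [A5],
\[
\|\E[V_l|\mathcal G_{l+1-k}]\|_q\le C(1+k)^{-2}|\pi|(I_l),\qquad 0\le k\le l+1 .
\]
Write $V_l=\E[V_l|\mathcal G_0]+\sum_{k=0}^l(\E[V_l|\mathcal G_{l+1-k}]-\E[V_l|\mathcal G_{l-k}])$. Sum the first terms by the Cauchy--Schwarz inequality. For each $k$, sum the martingale differences over $l$ by Burkholder's inequality, and then sum over $k$. This proves \eqref{eq:mix}.

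For \eqref{eq:iso}, apply It\^o's formula. The BDG inequality bounds the martingale part. The generator applied to $f$ has $\nu_0$-mean zero, so \eqref{eq:mix} with $\pi(\dd t)=g(t)\,\dd t$ bounds the other part.
\end{proof}

\subsection*{Evaluation on blocks}
In this subsection [A1], [A4] and [A6] hold, $L\ge3p$, and $\xi$ lies in a small fixed neighbourhood of $\xi_\star$. Choose $\tau\in(0,1)$ such that no $\tau+\rho_\star^{(i)}$ is an integer, and put $t_j=(jL+\tau)h$.

Let $\rho_\circ^{(i)}=1$ if $\rho_\star^{(i)}$ is an integer $m\ge2$, and $\rho_\circ^{(i)}=\rho^{(i)}$ otherwise. In the first case the window is known by [A6], and each observation is the mean of $m$ consecutive observations with window one.

Given $X_{t_j}=x$, the process $Z_s=h^{-1/2}(X_{t_j+sh}-x)$ solves \eqref{eq:Z} with $\epsilon=\sqrt h$. The $j$-th \emph{augmented block} $U_j=\int_0^Lg\,\dd Z$ has the entries
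\[
U_j^{(k,i)}=\int_0^L\phi_{\rho_\circ^{(i)}}(k-\tau-s)\,\dd Z_s^{(i)},\qquad 1\le i\le d,\quad 1\le k\le\lceil L+\tau+\rho_\circ^{(i)}\rceil .
\]
It records the part of each increment that accrues during $[t_j,t_{j+1}]$. By the choice of $\tau$, its index set does not depend on $\xi$. By \eqref{eq:kernel}, there are matrices $K,K_0,K_1$ with bounded entries, independent of $\xi$, such that
\begin{equation}\label{eq:K}
\begin{gathered}
(Y_{jL+k})_{2p<k\le L}=KU_j,\qquad \oX_{jL+p}=X_{t_j}+\sqrt h\,K_0U_j,\\
X_{t_{j+1}}=X_{t_j}+\sqrt h\,K_1U_j .
\end{gathered}
\end{equation}
Here $K_1$ sums the entries over $k$, and $K_1g\equiv I_d$. Moreover, for $-p\le k\le n$, the average of $X^{(i)}$ at time $kh$ with window $\rho_\circ^{(i)}$ is
\begin{equation}\label{eq:rebuild}
X_{t_{-1}}^{(i)}+\sqrt h\sum_{j\ge-1,\ jL+l\le k}U_j^{(l,i)} .
\end{equation}
So the data are a function, independent of $\xi$, of the \emph{augmented data} $(X_{t_{-1}},U_{-1},\dots,U_N)$. The conditional law of $U_j$ given the earlier augmented data is the same as given $\mathcal F_{t_j}$, and it depends on them only through $X_{t_j}$.

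The function $\phi_\varrho$ has total variation at most two. For $\varrho>0$ we have, in $L^2$,
\[
\partial_\varrho\phi_\varrho=\varrho^{-1}(\mathbf 1_{[\varrho,\varrho+1)}-\phi_\varrho),
\]
and this derivative is locally $1/2$-H\"older in $\varrho$. Put $\Sigma(x,\gamma)=\int_0^LgA(x,\alpha)g^T\,\dd s$, so that $S=K\Sigma K^T$.

\begin{lemma}\label{lem:riesz}
We have $\int_0^Lgg^T\,\dd s\ge cI$, $\Sigma\ge cI$ and $S^{-1}=\cO(1)$. The operator norm of each $\partial_{\gamma^{(l)}}\Sigma$ is at most $C(1+|x|)^C$.
\end{lemma}

\begin{proof}
Fix $i$, and let $\varrho$ be the true value of $\rho_\circ^{(i)}$. Write $v(s)=v_{\lceil s\rceil}$, and suppose that $\sum_kv_k\phi_\varrho(k-s)=\E v(s+\varrho\upsilon)$ vanishes almost everywhere on $(\tau,\tau+p)$. We claim that $v=0$ on $(\tau,\tau+p+\varrho)$.

This is clear if $\varrho=0$. Otherwise differentiation gives $v(s+\varrho)=v(s)$ almost everywhere on $(\tau,\tau+p)$. If $\varrho=1$, this makes $v$ constant. If $\varrho$ is not an integer, $v$ and $v(\cdot+\varrho)$ cannot jump at the same point. Then $v$ has no jump in either of the overlapping intervals $(\tau,\tau+p)$ and $(\tau+\varrho,\tau+p+\varrho)$, and is again constant. The constant must be zero, which proves the claim.

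Thus the Gram matrix in $L^2(\tau,\tau+p)$ of the functions $\phi_\varrho(k-\cdot)$, $1\le k\le\lceil\tau+p+\varrho\rceil$, is positive definite. By continuity it is uniformly so for nearby $\varrho$. Add this inequality over the translates of the interval by $0,\dots,L-p$. Each point is covered at most $p$ times and each index occurs at least once, so $\int gg^T\ge cI$. Ellipticity then gives $\Sigma\ge cI$.

In each coordinate, $K$ is a selection of entries or a moving mean of length $m$. For sequences vanishing to the left of some index,
\begin{equation}\label{eq:deconv}
y_k=m\sum_{l\ge0}(e_{k-lm}-e_{k-1-lm})\quad\text{solves}\quad\frac1m\sum_{l=0}^{m-1}y_{k-l}=e_k .
\end{equation}
So $K$ has a right inverse with bounded entries, and $S^{-1}=\cO(1)$. Finally, $\partial_{\gamma^{(l)}}\Sigma$ is symmetric, and each row has a bounded number of nonzero entries, all at most $C(1+|x|)^C$.
\end{proof}

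Let $U^0=\int g\,a(x)\,\dd W\sim N(0,\Sigma)$ be the frozen block at $\xi_\star$. Define $\zeta(x,y)=(\zeta^\gamma,\zeta^\beta)$, with coefficients at $(x,\xi_\star)$, by
\[
\zeta^{\gamma,(l)}=\tfrac12\tr\{\Sigma^{-1}(\partial_{\gamma^{(l)}}\Sigma)\Sigma^{-1}(yy^T-\Sigma)\},\qquad \zeta^\beta=(\partial_\beta b)^TA^{-1}K_1y .
\]
Put $\zeta^0=\zeta(x,U^0)$. Let $\psi^0$ be $\psi(x,KU^0;\xi_\star)$ with the term $\sqrt h\,b$ deleted, and let $\Gamma_L(x)=L^{-1}\E[\psi^0(\zeta^0)^T]$. The next lemma shows that augmentation adds a negligible fraction of information.

\begin{lemma}\label{lem:gauss}
We have $\E|\psi^0-\zeta^0|^2\le C(1+|x|)^C$. Both $L^{-1}\E[\zeta^0(\zeta^0)^T]$ and $\Gamma_L(x)$ are within $CL^{-1/2}(1+|x|)^C$ of $\Gamma(x,\xi_\star)$. The function $\Gamma(x,\xi)$ is $C^1$ in $x$ and $1/2$-H\"older in $\xi$, with bounds polynomial in $x$.
\end{lemma}

\begin{proof}
Consider any family $V\sim N(0,\Sigma(\gamma))$, and put $B=\Sigma^{-1/2}(\partial_{\gamma^{(l)}}\Sigma)\Sigma^{-1/2}$ and $V'=\Sigma^{-1/2}V$. Let $K'$ be a fixed surjective matrix with kernel of dimension $k$, and let $\Pi$ project orthogonally onto the row space of $K'\Sigma^{1/2}$. The scores of $V$ and of $K'V$ are the centred versions of $\frac12V'^TBV'$ and $\frac12V'^T\Pi B\Pi V'$. The matrix $B-\Pi B\Pi$ has rank at most $2k$ and norm at most $2\|B\|_{\rm op}$. Hence
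\begin{equation}\label{eq:rank}
\E|\text{score of }V-\text{score of }K'V|^2\le4k\|B\|_{\rm op}^2 .
\end{equation}
The kernel of $K$ has bounded dimension, so \eqref{eq:rank} and Lemma \ref{lem:riesz} bound the $\gamma$-part of $\psi^0-\zeta^0$. By \eqref{eq:kernel}, the $\beta$-part is a Wiener integral whose integrand vanishes outside a set of bounded length. This proves the first claim.

Let $C_\ell^\circ$ and $F_\circ$ be $C_\ell$ and $F$ with $\rho_\circ$ in place of $\rho$. The entries $2p<k\le L$ of the frozen block form a stretch of a stationary sequence with spectral density $F_\circ$. Their covariance is at least $cI$ for every $L$, so $F_\circ\ge cI$.

Now take a centred Gaussian vector with block-circulant covariance $(\sum_jC^\circ_{k-l+jL})_{1\le k,l\le L}$. The discrete Fourier transform turns this matrix into $\diag(F_\circ(2\pi k/L))_k$. So its Fisher information is
\[
\frac12\sum_{k=1}^L\tr\bigl(F_\circ^{-1}\partial_{\gamma^{(l)}}F_\circ\,F_\circ^{-1}\partial_{\gamma^{(l')}}F_\circ\bigr)(2\pi k/L).
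\]
We have $F=QF_\circ Q^*$, where the diagonal matrix $Q(\omega)$ has entries $1$ or $m^{-1}\sum_{l<m}e^{-\mathrm il\omega}$. It is free of $\gamma$ and invertible except at finitely many $\omega$. Thus $F$ may be replaced by $F_\circ$ in the definition of $\Gamma_1$. This proves the regularity of $\Gamma(x,\xi)$, and shows that the Riemann sum above is within $C(1+|x|)^C$ of $L\Gamma_1^{(l,l')}$.

The circulant vector and the frozen block have the same marginal law on $2p<k\le L$. Applying \eqref{eq:rank} to each, we find that the covariance of the $\gamma$-part of $\zeta^0$ is within $C\sqrt L(1+|x|)^C$ of $L\Gamma_1$. Since $K_1U^0=a(x)W_L$, the $\beta$-part has covariance $L\Gamma_2$. The two parts are uncorrelated, as one is even and the other odd in $U^0$. The statement on $\Gamma_L$ follows from the first claim and the Cauchy--Schwarz inequality.
\end{proof}

From now on $L$ satisfies \eqref{eq:L}, unless stated otherwise. Put
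\[
\mathcal B_n=\{\xi:|M_n(\xi-\xi_\star)|\le2Lr_n\},\qquad \Phi(x;\xi,\xi')=\E_\xi[\psi_j(\xi')\mid X_{t_j}=x].
\]
Let $\pp(\cdot\,|x,\xi)$ be the density of $U_j$ given $X_{t_j}=x$.

\begin{proposition}\label{prop:block}
Uniformly in $\xi_0,\xi_1,\xi'\in\mathcal B_n$,
\begin{align}
\Phi(x;\xi',\xi')&=\cO(h),\label{eq:bias}\\
\Phi(x;\xi_1,\xi')-\Phi(x;\xi_0,\xi')&=L\Gamma_L(x)M_n(\xi_1-\xi_0)+\cO\bigl(\delta_n|M_n(\xi_1-\xi_0)|\bigr).\label{eq:slope}
\end{align}
For fixed $u$, with $\xi_1=\xi_\star+n^{-1/2}M_n^{-1}u$ and $\sco=n^{-1/2}u^T\zeta(x,\cdot)$,
\begin{equation}\label{eq:dqm}
\int\Bigl(\sqrt{\pp(y|x,\xi_1)}-\bigl(1+\tfrac12\sco(y)\bigr)\sqrt{\pp(y|x,\xi_\star)}\Bigr)^2\dd y=\cO(\delta_n^2/n).
\end{equation}
\end{proposition}

\begin{proof}
Since $S^{-1}=\cO(1)$, Lemma \ref{lem:exp} applies to every term of $\psi$ and gives \eqref{eq:bias}. For $\psi^\beta$, note that $\oX_{jL+p}$ and the $Y_{jL+k}$ with $k>2p$ involve increments over disjoint time intervals.

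Apply Lemma \ref{lem:score} along the segment $\xi_t$ from $\xi_0$ to $\xi_1$, with $z=0$ and $\eta=|M_n\dot\xi|$. Its hypotheses hold by Lemma \ref{lem:riesz}. From $K_1g_t\equiv I_d$ we get $\Sigma_tK_1^T=(\int g_t\,\dd s)A$. So the linear term in \eqref{eq:score} is $\sqrt h\,\dot\beta^T(\partial_\beta b)^TA^{-1}K_1U_t$.

On $\mathcal B_n$ we have $|\gamma-\gamma_\star|\le2L\delta_n^2$ and $|\beta-\beta_\star|\le2L\delta_n$, and also $\epsilon\le\delta_n$. The coefficients of the score and of $\psi$ are $1/2$-H\"older in $\gamma$ and Lipschitz in $\beta$, with constants $\cO(1)$. Hence
\begin{equation}\label{eq:close}
\begin{gathered}
\sco_t(U_t)=(M_n\dot\xi)^T\zeta(x,U_t)+\cO(\delta_n\eta),\qquad \zeta(x,U_t)=\zeta^0+\cO(\delta_n),\\
\psi(x+\sqrt h\,K_0U_t,KU_t;\xi')=\psi^0+\cO(\delta_n).
\end{gathered}
\end{equation}
By \eqref{eq:K} and \eqref{eq:ac}, the left side of \eqref{eq:slope} is
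\[
\int_0^1\E\bigl[\psi(x+\sqrt h\,K_0U_t,KU_t;\xi')\,\sco_t(U_t)\bigr]\dd t,
\]
and \eqref{eq:slope} follows from \eqref{eq:close}.

For \eqref{eq:dqm}, take $\xi_0=\xi_\star$. By \eqref{eq:ac}, the function being squared is
\[
\frac12\int_0^1\bigl\{(\sco_t-\sco)\sqrt{\pp_t}+\sco(\sqrt{\pp_t}-\sqrt{\pp_0})\bigr\}\dd t .
\]
The first term has squared $L^2$-norm $\cO(\delta_n^2/n)$ by \eqref{eq:close}. That of the second is at most
\[
\|\sco^2(\sqrt{\pp_t}+\sqrt{\pp_0})\|_{L^2}\,\|\sqrt{\pp_t}-\sqrt{\pp_0}\|_{L^2}=\cO(n^{-3/2}),
\]
and $n^{-1/2}\le\delta_n^2$.
\end{proof}

\subsection*{Proof of the result in Section 3.1}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Suppose that $V_k$ is $\mathcal F_{kh}$-measurable, with $\|V_k\|_q\le C$ and $\|\E[V_k|\mathcal F_{(k-2p)h}]\|_q\le Ch$. Splitting the indices into residue classes modulo $2p$ and using Burkholder's inequality gives
\begin{equation}\label{eq:sum}
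\Bigl\|\frac1n\sum_kV_k\Bigr\|_q\le Cr_n .
\end{equation}
The same holds for the sum over even $k$.

Let $f$ and its first two derivatives have polynomial growth, and write $c_\ell^{ij}=c_\ell(\rho_\star^{(i)},\rho_\star^{(j)})$. By Lemma \ref{lem:exp} with $L=2p$, the bound \eqref{eq:sum} applies to
\begin{gather*}
(Y_k^{(i)})^2-\frac{c_0^{ii}}h\int_{(k-1)h}^{kh}A^{(i,i)}(X_t)\,\dd t,\qquad
(Y_{k-1}^{(i)}+Y_k^{(i)})^2-\frac{c_0^{ii}+c_1^{ii}}h\int_{(k-2)h}^{kh}A^{(i,i)}(X_t)\,\dd t,\\
f(\oX_{k-1})\bigl(Y_k^{(i)}Y_k^{(j)}-c_0^{ij}A^{(i,j)}(\oX_{k-1})\bigr),\qquad
f(\oX_{k-\ell})\bigl(Y_k-\sqrt h\,b(\oX_{k-\ell})\bigr),
\end{gather*}
the last for integers $\ell$ with $1+\max_i\rho_\star^{(i)}\le\ell\le p+1$.

The first two choices, with $T^{-1}\int_0^TA^{(i,i)}(X_t)\,\dd t\to^P\nu_0(A^{(i,i)})>0$, give $R_n^{(i)}=R(\rho_\star^{(i)})+O_P(r_n)$. The three branches of \eqref{eq:R} have the derivatives
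\[
\frac{-6}{(6-\varrho)^2},\qquad \frac{6\varrho(2\varrho^2-7\varrho+4)}{(6\varrho^2-\varrho^3)^2},\qquad \frac{-6}{(6\varrho-4)^2}.
\]
So $R'\le-c$ on $[0,\orho]$, and the claim on $\tilde\rho_n$ follows. In particular, $\tilde c^{ij}:=c_0(\tilde\rho_n^{(i)},\tilde\rho_n^{(j)})=c_0^{ij}+O_P(r_n)$.

Write $A^{(i,j)}(x,\alpha)-A^{(i,j)}(x)=f_\alpha^{ij}(x)^T(\alpha-\alpha_\star)$, where $f_\alpha^{ij}$ is the mean of $\partial_\alpha A^{(i,j)}$ over the segment from $\alpha_\star$ to $\alpha$. Put $v=\tilde\alpha_n-\alpha_\star$. Comparing the criterion at $\tilde\alpha_n$ and at $\alpha_\star$ gives
\[
\frac1n\sum_{k,i,j}\bigl(\tilde c^{ij}v^Tf^{ij}_{\tilde\alpha_n}(\oX_{k-1})\bigr)^2
\le\frac2n\sum_{k,i,j}\tilde c^{ij}v^Tf^{ij}_{\tilde\alpha_n}(\oX_{k-1})\bigl(Y_k^{(i)}Y_k^{(j)}-\tilde c^{ij}A^{(i,j)}(\oX_{k-1})\bigr).
\]
By [A2], the bound \eqref{eq:sum} for the third choice is uniform over the components of $f_\alpha^{ij}$ and of $(f_\alpha^{ij}-f_{\alpha'}^{ij})/|\alpha-\alpha'|$. Kolmogorov's criterion with $q>\dim\alpha$ then makes the supremum over $\alpha$ of the corresponding averages $O_P(r_n)$. So the right side is at most $|v|\,O_P(r_n)$. The averages of $f_\alpha^{ij}(f_\alpha^{ij})^T$ converge uniformly in $\alpha$, because their Lipschitz constants are $O_P(1)$. By [A3], the left side is therefore at least $(\chi-o_P(1))|v|^2$. Hence $v=O_P(r_n)$.

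With probability tending to one, $\ell_n$ is one of the finitely many lags admitted in the fourth choice. For each of them, the same argument with $v=\tilde\beta_n-\beta_\star$ gives $h(\chi-o_P(1))|v|^2\le\sqrt h\,|v|\,O_P(r_n)$. Thus $v=O_P(\delta_n)$.
\end{proof}

\subsection*{Proof of the result in Section 3.2}

\begin{proof}[Proof of Theorem \ref{thm:integer}]
Write $\varepsilon=\varepsilon_n$. Both laws can be realised with the same path $X$.

(i) We use the augmented data with $\cI=\emptyset$ and the fixed length $L=3p$. For $k\ge0$, changing the window adds $\sqrt h\,e_k$ to $\oX_k^{(i)}$, where
\[
e_k=h^{-1/2}\int e(k-t/h)\,\dd X_t^{(i)},\qquad e(s)=P((m+\varepsilon)\upsilon\le s)-P(m\upsilon\le s).
\]
The function $e$ is supported in $[0,p]$ and has total variation at most $C|\varepsilon|$. Set $e_k=0$ for $k<0$, and define $y_k$ by \eqref{eq:deconv}. Then $y_k=h^{-1/2}\int f_k(t/h)\,\dd X_t^{(i)}$, where $f_k$ is supported in $[-p,k]$, and its supremum and its variation on any unit interval are at most $C|\varepsilon|$.

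For each $j$ and each $1\le k\le L$, add $y_{jL+k}$ to the entry $(k,i)$ of $U_j$ and subtract it from the entry $(k+1,i)$. Call the result $U_j'$. This changes \eqref{eq:rebuild} at time $kh$ by $\sqrt h\,y_k$. By \eqref{eq:deconv}, the map that sends the augmented data to a sample from $P_n^0$ sends $(X_{t_{-1}},U'_{-1},\dots,U'_N)$ to a sample from $P_n^\varepsilon$. It is therefore enough to compare these two sequences. Since $K_1U_j'=K_1U_j$, the state $X_{t_j}$ is the same function of the past in both.

Splitting the integrals at $t_j$ gives $U_j'=\int_0^L(g+g_j')\,\dd Z+z_j$. Here $g_j'$ is deterministic, with supremum and variation at most $C|\varepsilon|$. The vector $z_j$ is $\mathcal F_{t_j}$-measurable, and $\|z_j\|_4\le C|\varepsilon|\sqrt n$ by \eqref{eq:iso}. Apply Lemma \ref{lem:score} given $\mathcal F_{t_j}$, with $g_t=g+tg_j'$, $z=z_j$ and constant $\theta_t$. The squared Hellinger distance between the conditional laws of $U_j'$ and $U_j$ is at most
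\[
C(1+|X_{t_j}|)^C(|\varepsilon|+|z_j|)^2,
\]
which has mean at most $Cn\varepsilon^2$. By convexity, this bound on the mean persists when we condition only on $(X_{t_{-1}},U'_{-1},\dots,U'_{j-1})$. The sum over $j$ is at most $Cn^2\varepsilon^2\to0$.

Apply Lemma \ref{lem:lan} of Appendix B with $\sco_j=0$, taking the law of the modified sequence as the reference. The likelihood ratio $\mathcal Z_n$ tends to one in probability. So the total variation distance $\E(1-\mathcal Z_n)_+$ tends to zero.

(ii) Let $v_k=\cos(2\pi k/m)\sin(\pi k/n)$ for $1\le k\le n$ and $v_k=0$ otherwise, and put $v(s)=v_{\lceil s\rceil}$. By \eqref{eq:kernel}, under $P_n^\varepsilon$,
\[
(m+\varepsilon)\mathcal T_n=\sqrt{n/h}\int(f_1+f_2)(t/h)\,\dd X_t^{(i)},\qquad f_1(s)=\int_s^{s+m}v,\quad f_2(s)=\int_{s+m}^{s+m+\varepsilon}v .
\]
The cosine factor integrates to zero over any interval of length $m$, and the sine factor varies by at most $C/n$ there. Thus $\|f_1\|_{L^2}\le Cn^{-1/2}$. Next, $f_2(s)=\varepsilon v(s+m)$ unless $s$ is within $|\varepsilon|$ of an integer. Thus $\|f_2-\varepsilon v(\cdot+m)\|_{L^2}\le C|\varepsilon|^{3/2}\sqrt n$. By \eqref{eq:iso},
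\[
(m+\varepsilon)\mathcal T_n=O_P(1)+n\varepsilon\,(V_n+o_P(1)),\qquad V_n=T^{-1/2}\int v(t/h+m)\,\dd X_t^{(i)} .
\]
It remains to show that $V_n$ has a nondegenerate normal limit.

By Abel summation, the primitive of $t\mapsto v(t/h+m)$ is bounded by $Ch$. Integration by parts and \eqref{eq:iso} with $f=b^{(i)}$ show that the drift part of $V_n$ is $O_P(h)$. By \eqref{eq:mix}, the quadratic variation of its continuous martingale part is $\nu_0(A^{(i,i)})\,n^{-1}\sum_kv_k^2+o_P(1)$. The average $n^{-1}\sum_kv_k^2$ tends to $1/2$ if $m=2$ and to $1/4$ if $m\ge3$. The martingale central limit theorem completes the proof.
\end{proof}

\subsection*{Proofs of the results in Section 4}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Positivity.} The block $\nu_0(\Gamma_2)$ is positive definite by [A3] and [A4]. Suppose that $u=(u_\rho,u_\alpha)$ satisfies $u^T\nu_0(\Gamma_1)u=0$. Then the directional derivative $\partial_uF(x,\cdot)$ vanishes identically for $\nu_0$-almost every $x$. As $F(x,0,\gamma)=A(x,\alpha)$, condition [A3] forces $u_\alpha=0$. The diagonal entries of $\partial_uC_0=\partial_uC_1=0$ then give $u_\rho^{(i)}R'(\rho_\star^{(i)})=0$, so $u_\rho=0$.

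\emph{Discretisation.} By Theorem \ref{thm:rate}, $|M_n(\xi_n'-\xi_\star)|=O_P(r_n)$. For fixed $C$, the number of lattice points with $|M_n(\xi'-\xi_\star)|\le Cr_n$ is bounded in $n$. So every assertion of the form ``$=o_P(1)$'' need only be proved for a deterministic sequence $\xi'=\xi_n'$ with $|M_n(\xi'-\xi_\star)|=O(r_n)$. We fix such a sequence. The convergence $\hat\Gamma_n\to^P\Gamma$ follows from the last statement of Lemma \ref{lem:gauss}.

\emph{The central sequence.} Let $\zeta_j^0$ be $\zeta^0$ computed from $x=X_{t_j}$ and $W_s=h^{-1/2}(w_{t_j+sh}-w_{t_j})$, and set
\[
\Delta_n^0=n^{-1/2}\sum_{j=0}^{N-1}\zeta_j^0 .
\]
This is a sum of martingale differences. Its conditional covariances add up to $\Gamma+o_P(1)$ by Lemma \ref{lem:gauss}, and its fourth moments add up to $O(L^C/n)$. Hence $\Delta_n^0\to^{\mathcal L}N(0,\Gamma)$.

The variables $\psi_j(\xi')-\Phi(X_{t_j};\xi_\star,\xi')-\zeta_j^0$ are also martingale differences. Their second moments are bounded, by \eqref{eq:close}, Lemma \ref{lem:gauss} and \eqref{eq:L}. As $N/n\to0$ and $NL/n\to1$,
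\begin{equation}\label{eq:Psi}
\sqrt n\,\Psi_n(\xi')=\Delta_n^0+\frac{\sqrt n}{NL}\sum_{j=0}^{N-1}\Phi(X_{t_j};\xi_\star,\xi')+o_P(1).
\end{equation}
We shall prove
\begin{equation}\label{eq:linear}
\sqrt n\,M_n(\hat\xi_n-\xi_\star)=\Gamma^{-1}\Delta_n^0+o_P(1)
\end{equation}
in case (i), and the same for $\check\xi_n$ in case (ii).

\emph{Case {\rm(i)}.} By \eqref{eq:bias} and \eqref{eq:slope}, $\Phi(x;\xi,\xi')=\cO(r_n)$ uniformly on $\mathcal B_n$. Also $\mu_n(\xi;\xi')=L^{-1}\nu_\theta(\Phi(\cdot\,;\xi,\xi'))$. Apply \eqref{eq:mix} to the counting measure on $\{t_0,\dots,t_{N-1}\}$, which gives mass at most $C/h$ to each unit interval. The second term on the right of \eqref{eq:Psi} then differs from $\sqrt n\,\mu_n(\xi_\star;\xi')$ by
\[
O_P\bigl(n^{-1/2}L^Cr_n\sqrt T/h\bigr)=O_P(L^C\delta_n)=o_P(1).
\]
Therefore
\begin{equation}\label{eq:centred}
\sqrt n\bigl(\Psi_n(\xi')-\mu_n(\xi_\star;\xi')\bigr)=\Delta_n^0+o_P(1).
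\end{equation}
Next, for $\xi\in\mathcal B_n$,
\[
\mu_n(\xi;\xi')-\mu_n(\xi_\star;\xi')=\frac1L\nu_0\bigl(\Phi(\cdot\,;\xi,\xi')-\Phi(\cdot\,;\xi_\star,\xi')\bigr)+\frac1L(\nu_\theta-\nu_0)\bigl(\Phi(\cdot\,;\xi,\xi')\bigr).
\]
By Corollary \ref{cor:lip}, the last term is at most $CL^Cr_n|\theta-\theta_\star|\le CL^C\delta_n|M_n(\xi-\xi_\star)|$. With \eqref{eq:slope} and Lemma \ref{lem:gauss}, we obtain, uniformly on $\mathcal B_n$,
\begin{equation}\label{eq:binding}
\mu_n(\xi;\xi')-\mu_n(\xi_\star;\xi')=\Gamma M_n(\xi-\xi_\star)+o\bigl(|M_n(\xi-\xi_\star)|\bigr).
\end{equation}

The set over which we minimise is contained in $\mathcal B_n$. Since $L\to\infty$, it contains $\xi_\star+n^{-1/2}M_n^{-1}\Gamma^{-1}\Delta_n^0$ with probability tending to one. At that point the criterion is $o_P(n^{-1/2})$, by \eqref{eq:centred} and \eqref{eq:binding}. So it is $o_P(n^{-1/2})$ at $\hat\xi_n$ too. Using \eqref{eq:centred} and \eqref{eq:binding} again, and the invertibility of $\Gamma$, we get first $\sqrt n\,M_n(\hat\xi_n-\xi_\star)=O_P(1)$ and then \eqref{eq:linear}.

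\emph{Case {\rm(ii)}.} Now $u_n=\sqrt n\,M_n(\xi_\star-\xi')$ is bounded. By \eqref{eq:bias} and \eqref{eq:slope}, the second term on the right of \eqref{eq:Psi} is
\[
\frac1N\sum_{j<N}\Gamma_L(X_{t_j})u_n+O_P\bigl(L^C(\sqrt n\,h+\delta_n)\bigr)=\Gamma u_n+o_P(1).
\]
Hence $\sqrt n\,M_n(\check\xi_n-\xi_\star)=-u_n+\hat\Gamma_n^{-1}(\Delta_n^0+\Gamma u_n+o_P(1))=\Gamma^{-1}\Delta_n^0+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lan}]
Let $\mathcal Z_n$ be the likelihood ratio of the augmented data. We apply Lemma \ref{lem:lan}, with the score $0$ for $X_{t_{-1}}$ and $\sco_j=n^{-1/2}u^T\zeta(X_{t_j},U_j)$ for $U_j$.

The Hellinger distance between the two laws of $X_{t_{-1}}$ tends to zero, by Corollary \ref{cor:lip}, convexity and [A1](ii). By \eqref{eq:dqm}, the blocks contribute $O(L^C\delta_n^2)$ to the first sum in that lemma. By \eqref{eq:close}, $\sco_j=n^{-1/2}(u^T\zeta_j^0+\cO(\delta_n))$. So the other two conditions hold with $\varsigma^2=u^T\Gamma u$, and orthogonality of martingale differences gives $\sum_j(\sco_j-\E_j\sco_j)=u^T\Delta_n^0+o_P(1)$. The end blocks $j=-1,N$ are negligible here. By \eqref{eq:linear}, $\Delta_n^0=\Delta_n+o_P(1)$. Thus
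\[
\mathcal Z_n-\tilde{\mathcal Z}_n\to^P0,\qquad \tilde{\mathcal Z}_n=\exp\bigl(u^T\Delta_n-\tfrac12u^T\Gamma u\bigr),
\]
and $\tilde{\mathcal Z}_n$ is measurable for the $\sigma$-field $\mathcal X_n$ of the actual data.

The limit law of $\mathcal Z_n$ has mean one and $\E\mathcal Z_n\le1$. So $\E\mathcal Z_n\to1$ and $(\mathcal Z_n)$ is uniformly integrable. Consequently
\[
\lim_{k\to\infty}\limsup_n\E|\mathcal Z_n-\tilde{\mathcal Z}_n\wedge k|=0,
\]
which implies $\E|\mathcal Z_n-\E[\mathcal Z_n|\mathcal X_n]|\to0$. The likelihood ratio $\mathcal Z_n'$ of the actual data satisfies $\mathcal Z_n'\ge\E[\mathcal Z_n|\mathcal X_n]$ and $\E\mathcal Z_n'\le1$. Hence $\E|\mathcal Z_n'-\mathcal Z_n|\to0$. As the limit law is carried by $(0,\infty)$, we may take logarithms.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
The set $\mathcal E$ is finite, $\sqrt{r_n}\to0$, and $\tilde\rho_n-\rho_\star=o_P(\sqrt{r_n})$ by Theorem \ref{thm:rate}. So, with probability tending to one, exactly the windows outside $\cI_\star$ are rounded, each to its true value. On that event the estimator is the one of Theorem \ref{thm:main} for $\cI=\cI_\star$, and [A6] holds for this choice.
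\end{proof}

\section*{Appendix B. An auxiliary likelihood expansion}

We used the following form of Le Cam's quadratic mean argument; compare \citet{Jeg} and \citet[Theorem 2.1]{FO}.

\begin{lemma}\label{lem:lan}
Let $P_n$ and $P_n'$ be laws of a finite sequence $(V_j)$, with conditional densities $\pp_j$ and $\pp_j'$ of $V_j$ given its predecessors. Let $\E_j$ denote the conditional expectation under $P_n$ given these predecessors, and let $\sco_j$ be a function of $(V_i)_{i\le j}$. Suppose that, under $P_n$ and for a constant $\varsigma^2\ge0$,
\[
\sum_j\E\int\Bigl(\sqrt{\pp_j'}-\bigl(1+\tfrac12\sco_j\bigr)\sqrt{\pp_j}\Bigr)^2\to0,\qquad \sum_j\E_j\sco_j^2\to^P\varsigma^2,\qquad \sum_j\E\sco_j^4\to0 .
\]
Then $\log(\dd P_n'/\dd P_n)=\sum_j(\sco_j-\E_j\sco_j)-\varsigma^2/2+o_P(1)$.
\end{lemma}

\begin{proof}
Put $y_j=(\pp_j'/\pp_j)^{1/2}(V_j)-1$. The first condition gives $\sum_j\E(y_j-\sco_j/2)^2\to0$. The third gives $\max_j|\sco_j|\to^P0$ and $\sum_j(\sco_j^2-\E_j\sco_j^2)\to^P0$. Hence
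\[
\max_j|y_j|\to^P0,\qquad \sum_jy_j^2\to^P\frac{\varsigma^2}4,\qquad 2\sum_j(y_j-\E_jy_j)=\sum_j(\sco_j-\E_j\sco_j)+o_P(1).
\]
Moreover, $2\sum_j\E_jy_j=-\sum_j\int(\sqrt{\pp_j'}-\sqrt{\pp_j})^2\to^P-\varsigma^2/4$. The logarithm of the likelihood ratio is $2\sum_j\log(1+y_j)$, and $2\log(1+y)=2y-y^2+O(|y|^3)$ as $y\to0$.
\end{proof}

\end{document}
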